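# Uncoordinated Restarts in Nesterov's Accelerated Jacobi-Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restarted accelerated Jacobi-type method of Liang, Pang, Toh and Yang contains one global reduction, the inner product that decides when the momentum is reset. This paper asks what happens if each processor resets its own momentum instead, at times of its own choosing. We determine the worst-case convergence rate, relative to the initial distance and over all admissible restart times, up to a constant in the exponent. If every processor restarts at most once, the $O(t^{-2})$ rate becomes $\exp(-\Theta(\sqrt{\log t}))$, which is slower than the unaccelerated method. With the doubling prohibition periods of the original algorithm it becomes $(\log t)^{-\Theta(1)}$. With periods $2^{\ell^a}$, $a<1$, uniform convergence fails altogether. The lower bounds hold for positive definite linear systems, and the upper bounds extend to composite convex problems. We also show that bounds involving the condition number lose only logarithmic factors. Finally, a cap on the momentum, which needs no communication, restores an $O((\log t)^{5/2}t^{-2})$ rate under the doubling rule.

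## 1. Introduction

Let $Q\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD) and let $b$ lie in its range. We study parallel iterative methods for

$$Qx=b, \tag{1.1}$$

whose solutions $x^*$ are the minimizers of $f(x):=\frac12\langle x,Qx\rangle-\langle b,x\rangle$. The minimum value is denoted by $f^*$.

Liang, Pang, Toh and Yang [11] combine the Jacobi-type step $x=y+J^{-1}(b-Qy)$ with Nesterov's momentum [12, 4]. Here $J\succeq Q$ is positive definite and block diagonal, with one block per processor. Their main choice is the diagonal matrix

$$J_{kk}=\sum_{j}|Q_{kj}|. \tag{1.2}$$

The method converges at the rate $O(t^{-2})$. In practice it benefits from resetting the momentum when $\langle Qy^t-b,x^t-x^{t-1}\rangle\ge0$. Successive restarts are separated by prohibition periods that double each time. This gives the rate $O((\log t)^2t^{-2})$, whatever test triggers the restarts [11, Theorem 2.5].

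The experiments in [11] identify this inner product as the part of the algorithm that does not scale. It is a sum with one term per processor, and the convergence proof never uses it. It is therefore natural to let each processor decide for itself, for instance from its own term of the sum. The same situation arises when a processor loses its momentum in a fault and starts afresh. We ask:

*Does acceleration survive if the processors do not restart together?*

The gradient test is due to O'Donoghue and Candès [14], and the prohibition periods to Ito, Takeda and Toh [9]. Later analyses [3, 6, 17] also reset the entire momentum vector, and the parallel scheme in [16] restarts complete copies of a method. Ochoa, Poveda, Uribe and Quijano [13] give each agent of a network its own restart timer, but add a mechanism that synchronizes the timers. Asynchronous accelerated methods [7, 15] address outdated data rather than restarts, and the theory of general momentum sequences in [2] concerns scalar coefficients. We know of no earlier worst-case rate for uncoordinated restarts.

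We answer the question with upper and lower bounds that match up to a constant in the exponent (Theorems 2.4 and 3.3). The table shows the worst value of $(f(x^t)-f^*)/\|x^0-x^*\|_J^2$ over all systems and all admissible restart times, as $t\to\infty$. Here $K_\ell$ is the prohibition period after the $\ell$-th restart.

| Rule for each processor | Common restarts | Uncoordinated restarts |
|---|---|---|
| at most $k$ restarts, $k\ge1$ fixed | $O(t^{-2})$ | $\exp\big(-\Theta(\sqrt{(\log t)/k})\big)$ |
| $K_\ell=2^\ell K_0$, as in [11] | $O((\log t)^2t^{-2})$ | $(\log t)^{-\Theta(1)}$ |
| $K_\ell=\lceil 2^{\ell^a}\rceil$, $0<a<1$ | $O((\log t)^{2/a}t^{-2})$ | does not tend to $0$ |

Thus one restart per processor already makes the worst case slower than every power of $t$, whereas the method without momentum has the rate $O(1/t)$. Within the family $K_\ell\approx2^{\ell^a}$, doubling is exactly the threshold for uniform convergence.

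There are also positive results. Bounds in terms of the condition number or the radius of a level set lose only logarithmic factors (Corollary 2.5 and Theorem 2.6). A cap on the momentum gives a nearly optimal rate for every consistent SPSD system (Theorem 4.1).

Like [11, Theorem 2.5], our theorems treat the restart test as arbitrary. In particular, the lower bound uses restart times fixed in advance. We do not claim that the local gradient test produces those times.

Section 2 presents the method and the upper bounds. Section 3 constructs the slowly converging systems, Section 4 analyzes the cap, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=\langle x,Ax\rangle$. The block of $x$ held by processor $i$ is $x_i$. The letter $C$ denotes an absolute constant that may change from line to line.

## 2. The accelerated method with local restarts

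Let $\alpha_1=1$ and $\alpha_{k+1}=\frac12\big(1+\sqrt{1+4\alpha_k^2}\big)$. Put $\beta_0=0$ and $\beta_k=(\alpha_k-1)/\alpha_{k+1}$ for $k\ge1$. Fix prohibition periods $1\le K_0\le K_1\le\dots\le\infty$ with $K_0$ finite. The choice $K_k=\infty$ allows at most $k$ restarts.

> **Algorithm 1** (accelerated Jacobi-type method with local restarts).
>
> **Input:** $x^0=y^1$, a positive definite $J=\operatorname{diag}(J_i)\succeq Q$, and counters $\tau_i=\ell_i=0$.
>
> For $t\ge1$, each processor $i$ does the following in parallel.
>
> 1. $x_i^t=y_i^t+J_i^{-1}(b-Qy^t)_i$, and $\tau_i\leftarrow\tau_i+1$.
> 2. If $\tau_i>K_{\ell_i}$ and its restart test fires, then $\tau_i\leftarrow0$ and $\ell_i\leftarrow\ell_i+1$.
> 3. $y_i^{t+1}=x_i^t+\beta_{\tau_i}(x_i^t-x_i^{t-1})$.

If all processors use the global gradient test, this is the parallel method of [11, Section 3], except that we keep the step at which a restart occurs while [11] discards it.

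Let $\tau_i(t)$ be the counter used in line 3 of iteration $t$, with $\tau_i(0)=0$. Our rates are expressed through

$$N(t):=\max\big\{1,\#\{\ell:K_\ell\le t\}\big\},\qquad \Lambda(t):=\sum_{l=1}^{\lfloor\log_2t\rfloor}\frac1{\sqrt{l\,N(2^l)}}. \tag{2.1}$$

No processor restarts more than $N(t)$ times in the first $t$ iterations. For the three rules in the table, $\Lambda(t)$ is respectively $(2+o(1))\sqrt{(\log_2t)/k}$, $\ln\ln t+O(1)$, and bounded.

The substitution $x\mapsto J^{1/2}(x-x^*)$ respects the blocks. In all proofs we may therefore assume

$$J=I,\qquad x^*=b=0,\qquad f^*=0,\qquad 0\preceq Q\preceq I.$$

Set $x^{-1}=x^0$ and $d^t=x^t-x^{t-1}$. For $t\ge0$ the iteration reads

$$y^{t+1}=x^t+B_td^t,\qquad x^{t+1}=(I-Q)y^{t+1}, \tag{2.2}$$

where $B_t=\operatorname{diag}(\beta_{\tau_i(t)}I)$. Following the mechanical interpretation in [18], we call $\gamma_k:=1-\beta_k$ and $\Gamma_t:=\operatorname{diag}(\gamma_{\tau_i(t)}I)$ the *friction*. We also use two quantities that are standard for inertial methods [1, 2], and the decrease of the first:

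$$E_t:=f(x^t)+\tfrac12\|d^t\|^2,\qquad \psi_t:=\tfrac12\|x^t\|^2-\tfrac12\|x^{t-1}\|^2,\qquad \delta_t:=E_t-E_{t+1}.$$

### 2.1. Convergence properties

**Lemma 2.1.** *Consider (2.2) with arbitrary diagonal matrices $0\preceq B_t\preceq I$. For all $x\in\mathbb R^n$ and $\beta\in[0,1]$,*

$$f(x^{t+1})\le f(x)+\tfrac12\|y^{t+1}-x\|^2-\tfrac12\|x^{t+1}-x\|^2-\tfrac12\|y^{t+1}-x\|_Q^2, \tag{2.3}$$

$$2\delta_t\ge\|d^t\|_{I-B_t}^2+\|B_td^t\|_Q^2, \tag{2.4}$$

$$f(x^{t+1})\le\beta\psi_t-\psi_{t+1}+\|d^t\|^2-\langle x^t,(\beta I-B_t)d^t\rangle. \tag{2.5}$$

*Proof.* Write $y=y^{t+1}$ and $g=Qy$. Then

$$f(x^{t+1})\le f(y)-\tfrac12\|g\|^2,\qquad f(y)=f(x)+\langle g,y-x\rangle-\tfrac12\|y-x\|_Q^2.$$

Completing the square gives (2.3). Taking $x=x^t$ and using $I-B_t^2\succeq I-B_t$ gives (2.4). Taking $x=0$ gives

$$f(x^{t+1})\le-\psi_{t+1}+\langle x^t,B_td^t\rangle+\tfrac12\|d^t\|^2.$$

Since $\langle x^t,d^t\rangle=\psi_t+\frac12\|d^t\|^2$, this implies (2.5). ∎

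The next lemma bounds the total friction that one processor can generate.

**Lemma 2.2.** *(a) The sequence $\beta_k$ is nondecreasing, and $\frac1{k+1}\le\gamma_k\le\frac4{k+1}$. For every $i$,*

$$\sum_{t<T}\gamma_{\tau_i(t)}\le m(T):=8N(T)(1+\ln T).$$

*(b) Let $\mathcal I$ be a finite interval of integers starting at $t_0$, and suppose that $\sum_{t\in\mathcal I}\gamma_{\tau_i(t)}\le m$ for all $i$. Any vectors $x^t$ with increments $d^t$ satisfy*

$$\sum_{t\in\mathcal I}\|x^t\|_{\Gamma_t}^2\le m\Big(\|x^{t_0-1}\|^2+\sum_{t\in\mathcal I}\|d^t\|\big(\|x^t\|+\|x^{t-1}\|\big)\Big).$$

*Proof.* (a) The function $(\alpha-1)/(\frac12+\sqrt{\alpha^2+1/4})$ increases on $[1,\infty)$, so $\beta_k$ is nondecreasing. We have $\frac12\le\alpha_{k+1}-\alpha_k\le1$, and hence $\frac{k+2}2\le\alpha_{k+1}\le k+1$. The bounds on $\gamma_k$ follow from $\gamma_0=1$ and $\gamma_k=(1+\alpha_{k+1}-\alpha_k)/\alpha_{k+1}$. A processor has at most $2N(T)$ runs between restarts, and each contributes at most $4(1+\ln T)$.

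(b) The left-hand side is at most $m\sum_i\max_{t\in\mathcal I}\|x_i^t\|^2$. Each increment of $\|x_i^t\|^2$ is at most $\|d_i^t\|(\|x_i^t\|+\|x_i^{t-1}\|)$. Sum over $t$ and apply the Cauchy–Schwarz inequality in $i$. ∎

These facts force some energy to be lost in every window of iterations.

**Lemma 2.3.** *Let $L$ be a multiple of $4$ and $\mathcal I=\{T,\dots,T+L-1\}$. Suppose that for all $i$ we have $\tau_i(t)<2L$ on $\mathcal I$ and $\sum_{t\in\mathcal I}\gamma_{\tau_i(t)}\le m$, where $m\ge1$. With $D=E_T-E_{T+L}$,*

$$E_{T+L}\le50\sqrt{mD}\,\Big(\sqrt D+\frac{\|x^{T-1}\|}{2L}\Big).$$

*Proof.* By (2.4), $\|d^t\|^2\le4L\delta_t$ on $\mathcal I$. Therefore

$$\sum_{t\in\mathcal I}\|d^t\|^2\le4LD,\qquad\sum_{t\in\mathcal I}\|d^t\|\le2L\sqrt D. \tag{2.6}$$

Put $X_t=\|x^{T-1}\|+\sum_{s=T}^t\|d^s\|$ and $X=X_{T+L-1}$. Then $\|x^t\|\le X_t$ and $\|d^t\|(X_t+X_{t-1})=X_t^2-X_{t-1}^2$. Lemma 2.2(b) gives $\sum_{\mathcal I}\|x^t\|_{\Gamma_t}^2\le mX^2$. Hence, by (2.4),

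$$\sum_{t\in\mathcal I}|\langle x^t,\Gamma_td^t\rangle|\le X\sqrt{2mD}.$$

By (2.6), there are $t_1$ in the first quarter of $\mathcal I$ and $t_2$ in the last quarter at which $\|d^t\|^2\le16D$. At both, $|\psi_t|\le4X\sqrt D$. Sum (2.5) with $\beta=1$ over $t_1\le t<t_2$ and add the terms $\frac12\|d^{t+1}\|^2$. Since $E_t$ is nonincreasing,

$$\tfrac L2E_{T+L}\le6LD+(8+\sqrt{2m})X\sqrt D.$$

Now use $X\le\|x^{T-1}\|+2L\sqrt D$ and $8+\sqrt{2m}\le9.5\sqrt m$. ∎

**Theorem 2.4.** *For every consistent SPSD system and arbitrary restart tests, Algorithm 1 satisfies*

$$f(x^t)-f^*\le4\,e^{-\Lambda(t)/808}\,\|x^0-x^*\|_J^2,\qquad t\ge2.$$

*Proof.* Let $R_0=\|x^0\|$ and $D_j=E_{2^j}-E_{2^{j+1}}$. Define

$$Y_{-1}=R_0,\qquad Y_j=\tfrac12Y_{j-1}+\sqrt{D_j},\qquad W_j=Y_j^2+2E_{2^{j+1}}.$$

By (2.3), $f(x^1)+\frac12\|x^1\|^2\le\frac12R_0^2$. So $E_1\le3R_0^2$ and $W_{-1}\le7R_0^2$. From $Y_{j+1}^2\le\frac12Y_j^2+2D_{j+1}$ we obtain

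$$W_{j+1}\le W_j-\tfrac12Y_j^2,\qquad j\ge-1.$$

The estimate (2.6) holds on every dyadic window, so

$$\|x^{2^j-1}\|\le R_0+2\sum_{l<j}2^l\sqrt{D_l}=2^jY_{j-1}.$$

For $j\ge2$, Lemma 2.3 with $T=L=2^j$ now gives $E_{2^{j+1}}\le50\sqrt{m(2^{j+1})}\,Y_j^2$. Thus $W_j\le101\sqrt{m(2^{j+1})}\,Y_j^2$. As $m(2^l)\le16\,lN(2^l)$,

$$W_l\le\Big(1-\frac1{808\sqrt{l\,N(2^l)}}\Big)W_{l-1},\qquad l\ge3.$$

With $q=\lfloor\log_2t\rfloor$, we conclude that $2f(x^t)\le W_{q-1}\le7R_0^2e^{-(\Lambda(t)-3)/808}$. ∎

### 2.2. Positive definite systems

Much more can be said if the bound may depend on the conditioning. First, periodic restarts need not be in phase.

**Corollary 2.5.** *Let $Q\succeq\kappa^{-1}J$ and let $L\ge\sqrt\kappa$ be a multiple of $4$. Suppose that each processor restarts within the first $2L$ iterations, and afterwards at intervals between $L$ and $2L$. Then $O(L\log L\,\log(1/\epsilon))$ iterations reduce $f-f^*$ by a factor $\epsilon\le\frac12$.*

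*Proof.* Lemma 2.3 applies to every window with $m=8(1+\ln L)$. Also $\|x^{T-1}\|\le\|x^T\|+\|d^T\|\le3\sqrt{\kappa E_T}$. Hence $E_T=D+E_{T+L}\le126\sqrt{mDE_T}$, that is, $D\ge E_T/(126^2m)$. ∎

Second, the level-set bound of [11, Theorem 2.5] survives with more logarithms.

**Theorem 2.6.** *Let $Q\succ0$ and $R=\sup\{\|x-x^*\|_J:f(x)\le f(x^0)\}$. For arbitrary restart tests and $T\ge1$,*

$$f(x^T)-f^*\le\frac{128\,m(T)^2(1+\ln T)^2R^2}{(T+1)^2}.$$

*For doubling periods the right-hand side is $O(R^2(\log T)^6T^{-2})$.*

*Proof.* Since $f(x^t)\le E_t\le E_0=f(x^0)$, we have $\|x^t\|\le R$. Put $z^t=x^t+(\alpha_t-1)d^t$ and $V_t=2\alpha_t^2f(x^t)+\|z^t\|^2$. By (2.3), $V_1\le\|x^0\|^2$. Apply (2.3) at $x=(1-\alpha_{t+1}^{-1})x^t$, and use convexity and $\alpha_{t+1}^2-\alpha_{t+1}=\alpha_t^2$. This gives

$$V_{t+1}\le2\alpha_t^2f(x^t)+\|x^t+\alpha_{t+1}B_td^t\|^2. \tag{2.7}$$

Block $i$ of the last vector is $(1-\theta)x_i^t+\theta z_i^t$, where $\theta=\beta_{\tau_i(t)}/\beta_t$, or $\theta=1$ if $\beta_t=0$. Since $0\le1-\theta\le\gamma_{\tau_i(t)}$, we get $V_{t+1}\le V_t+\|x^t\|_{\Gamma_t}^2$.

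Let $Z^2=\max\{R^2,V_1,\dots,V_T\}$. Then $\|d^t\|=\|z^t-x^{t-1}\|/\alpha_t\le4Z/(t+1)$, and Lemma 2.2(b) yields

$$Z^2\le R^2+m(T)(R^2+8RZ\ln T).$$

Thus $Z\le8m(T)(1+\ln T)R$. Finally, $f(x^T)\le2Z^2/(T+1)^2$. ∎

**Remark 2.7.** Without restarts, (2.7) says that $V_{t+1}\le V_t$. Each $x^t$ is a convex combination of $z^1,\dots,z^t$, so $\|x^t\|\le\|x^0\|$. Hence, if all restarts are common, neither $\|x^t\|$ nor $f(x^t)$ exceeds its value at the start of the current run. Some run has length at least $t/(N(t)+1)$, and the argument of [11] gives

$$f(x^t)-f^*\le2(N(t)+1)^2\|x^0-x^*\|_J^2\,t^{-2}.$$

This is the middle column of the table.

**Remark 2.8.** Theorems 2.4, 2.6 and 4.1 use only convexity and (2.3) without its last term, together with $R<\infty$ in Theorem 2.6. That inequality holds for a proximal gradient step on any composite convex function whose smooth part is $1$-smooth in the $J$-norm [4, Lemma 2.3]. The three theorems therefore hold in that setting too.

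## 3. A family of slowly converging systems

We now show that Theorem 2.4 is sharp up to the constant in the exponent. We assume that

$$N(2t)\le2N(t)\ \text{ for all large }t,\qquad N(t)=O(t^{1/4}). \tag{3.1}$$

All three rules in the table satisfy this.

The idea is as follows. A processor that restarted $h$ steps ago has friction of order $1/h$, so one restart supplies friction of order $\log L$ over $L$ steps. If strongly coupled processors restart one after another, they nearly freeze one direction among the slowly converging components. By turning that direction gradually, we pass the error from each eigenvector to one with a smaller eigenvalue, and little energy is lost on the way. Transporting a vector along an orthonormal sequence with small losses is an idea from counterexamples for products of projections [8, 10].

### 3.1. The construction

Fix a large multiple $L_0\ge64$ of $4$. For $j\ge0$ define

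$$L_j=2^jL_0,\qquad T_j=L_j-L_0,\qquad\mathcal I_j=\{T_j,\dots,T_{j+1}-1\},$$

$$g_j=\lfloor\sqrt{L_j}\rfloor,\quad k_j=N(g_j-1),\quad w_j=(k_j+1)g_j,\quad\varepsilon_j=\frac1{\sqrt{k_j\ln L_j}},\quad\lambda_j=\frac1{\varepsilon_jL_j^2}.$$

By (3.1), if $L_0$ is large enough, then $g_0>K_0$, the number $\varepsilon_0\le1$ is as small as we wish, and for all $j$

$$w_j\le L_j^{2/3}\le\varepsilon_j^2L_j,\qquad\tfrac12\varepsilon_j\le\varepsilon_{j+1}\le\varepsilon_j,\qquad\tfrac14\lambda_j\le\lambda_{j+1}\le\tfrac12\lambda_j. \tag{3.2}$$

In particular, $\varepsilon_jL_j\ge1$, $4w_j\le L_j$ and $\lambda_j\le\min\{\varepsilon_j,\frac18\}$. Note that $|\mathcal I_j|=L_j$ and that $t+1\le2L_j$ on $\mathcal I_j$.

**The curve.** Given a horizon $T$, let $q$ satisfy $T\in\mathcal I_q$. Let $e_0,\dots,e_{q+1}$ be the standard basis of $\mathbb R^{q+2}$, and let $A=\operatorname{diag}(\lambda_0,\dots,\lambda_{q+1})$. For real $t\in[T_j,T_{j+1}]$ with $j\le q$, write $\zeta=(t-T_j)/L_j$ and set

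$$u(t)=\cos\theta\;e_j+\sin\theta\;e_{j+1},\qquad\theta=\tfrac\pi2(3\zeta^2-2\zeta^3),\qquad a(t)=\frac{A^{1/2}u(t)}{\|A^{1/2}u(t)\|}.$$

Put $u(t)=e_0$ for $t<0$. The curve $u$ is continuously differentiable and $u'(T_j)=0$. On $(T_j,T_{j+1})$ we have $\|u'\|+\|a'\|\le C/L_j$ and $\|u''\|\le C/L_j^2$.

**The matrix.** We form a matrix $U$ with $q+2$ columns whose rows come in groups $j=0,\dots,q$. For each $s\in\mathcal I_j$, group $j$ contains the two rows

$$a(s)^T/\sqrt{2L_j}\qquad\text{and}\qquad a^\perp(s)^T/\sqrt{2L_j},$$

where $a^\perp(s)$ is a unit vector in $\operatorname{span}\{e_j,e_{j+1}\}$ orthogonal to $a(s)$. We add $L_0$ rows $e_0^T/\sqrt{2L_0}$ to group $0$, and $L_q$ rows $e_{q+1}^T/\sqrt{2L_q}$ to group $q$. Then $U^TU=I$. Define

$$Q=UAU^T+\tfrac18(I-UU^T),\qquad b=0,\qquad J=I.$$

Clearly $0\prec Q\preceq I$.

**The restarts.** Each processor holds one unknown. The processor belonging to the row $a(s)^T/\sqrt{2L_j}$ is called *processor $s$*. It restarts at the iterations

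$$s+g_j,\quad s+2g_j,\quad\dots,\quad s+k_jg_j.$$

The other processors never restart. This schedule is admissible because $K_\ell<g_j$ for $\ell<k_j$.

**The initial point.** Put $p^t=UA^{-1/2}u(t)$ and $c^t=p^{t+1}-p^t$, and start from $x^0=p^0$. For $T_j\le t\le T_{j+1}$,

$$\|p^t\|_Q=1,\qquad\tfrac14\lambda_j\le\|Qp^t\|^2\le\lambda_j,\qquad\|p^t\|^2\le4/\lambda_j. \tag{3.3}$$

The bounds on $u'$ and $u''$, together with (3.2), give for $t\in\mathcal I_j$

$$\|c^t\|_Q\le\frac C{L_j},\qquad\|c^t-c^{t-1}\|\le\frac{C\sqrt{\varepsilon_j}}{L_j},\qquad\|c^t\|\le\frac{C\sqrt{\varepsilon_j}\,(t+1)}{L_j}. \tag{3.4}$$

### 3.2. The lower bound

The first lemma says that, on the range of $U$, the friction is strong in the direction $Qp^t$ and weak in the directions orthogonal to it.

**Lemma 3.1.** *For $t\in\mathcal I_j$, $j\le q$, and every vector $v$,*

$$\|v\|_{\Gamma_t+Q}^2\le C\Big(\frac{\|v\|^2}{t+1}+\|v\|_Q^2+\frac{\langle Qp^t,v\rangle^2}{\lambda_j}\Big). \tag{3.5}$$

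*If moreover $t\ge T_j+w_j$, then*

$$\langle Qp^t,v\rangle^2\le\frac{C\varepsilon_j}{L_j}\|v\|_{\Gamma_t+Q}^2. \tag{3.6}$$

*Proof.* We omit the index $j$ from $L,w,g,k,\varepsilon,\lambda$. Write $v=U\xi+v'$ with $U^Tv'=0$. Then

$$\|v'\|^2\le8\|v\|_Q^2,\qquad\langle Qp^t,v\rangle=\|Qp^t\|\,\langle a(t),\xi\rangle.$$

Since $\Gamma_t\preceq I$, the last two terms of (3.5) account for $v'$ and for the component of $\xi$ along $a(t)$. It remains to prove $\|U\xi\|_{\Gamma_t}^2\le C\|\xi\|^2/(t+1)$ when $\xi\perp a(t)$.

A processor that has not yet restarted has friction at most $4/(t+1)$. If $t-s\ge2w$, then processor $s$ has counter at least $(t-s)/2$, and so friction at most $8/(t-s)$. For $t-s\ge L/2$ this is at most $32/(t+1)$. The processors that have not restarted, and those with $t-s\ge L/2$, thus contribute at most $32\|\xi\|^2/(t+1)$.

The remaining processors have $0\le h:=t-s<L/2$, so they lie in group $j$ or $j-1$. The square of the corresponding entry of $U\xi$ is at most

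$$\langle a(s)-a(t),\xi\rangle^2/L\le Ch^2\|\xi\|^2/L^3.$$

Since $w^3\le L^2$, their total contribution is at most

$$\frac{C\|\xi\|^2}{L^3}\Big(\sum_{h<2w}h^2+\sum_{h<L}8h\Big)\le\frac{C\|\xi\|^2}L.$$

This proves (3.5).

For (3.6), consider the processors $s=t-\nu g-h$ with $1\le\nu\le k$ and $0\le h<g$. They are distinct, they lie in group $j$, and their counters at time $t$ equal $h$. Their frictions add up to at least $k\ln(g+1)\ge\frac12\varepsilon^{-2}$. Hence one of them satisfies

$$\langle a(s),\xi\rangle^2\le4L\varepsilon^2\|U\xi\|_{\Gamma_t}^2\le CL\varepsilon^2\|v\|_{\Gamma_t+Q}^2.$$

Also $\|a(t)-a(s)\|\le Cw/L\le C\varepsilon$ and $\|\xi\|^2\le\|v\|^2\le2L\|v\|_{\Gamma_t}^2$. Therefore $\langle a(t),\xi\rangle^2\le CL\varepsilon^2\|v\|_{\Gamma_t+Q}^2$. Multiplying by $\|Qp^t\|^2\le\lambda$ gives (3.6). ∎

We measure the component of the error along $p^t$ by $h_t$, and correct it so that it becomes nearly constant:

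$$h_t:=\langle Qp^t,x^t\rangle,\qquad H_t:=h_t+\langle c^{t-1}-Qp^t,d^t\rangle.$$

For the rest of this section, put

$$\mathcal E_j:=E_{T_j},\qquad D_j:=\mathcal E_j-\mathcal E_{j+1},\qquad G_j:=\mathcal E_j-\tfrac12H_{T_j}^2.$$

Thus $G_j$ measures the energy that has not followed the curve.

**Lemma 3.2.** *There is an absolute constant $C_1\ge1$ such that, for $j\le q$,*

$$G_j\le C_1(D_j+\varepsilon_j\mathcal E_j), \tag{3.7}$$

$$-C_1\varepsilon_j\mathcal E_j\le G_{j+1}\le G_j-\tfrac12D_j+C_1\varepsilon_j\mathcal E_j, \tag{3.8}$$

$$\tfrac12h_t^2\ge\mathcal E_j-G_j-C_1\sqrt{\varepsilon_j}\,\mathcal E_j\qquad(t\in\mathcal I_j). \tag{3.9}$$

*Proof.* We omit the index $j$ from $L,w,\varepsilon,\lambda,D,\mathcal E$. The iteration (2.2) can be written as

$$Qx^t=d^t-d^{t+1}-F^t,\qquad F^t:=\Gamma_td^t+QB_td^t. \tag{3.10}$$

By (2.4) and $\|d^t\|_Q\le\|B_td^t\|_Q+\|d^t\|_{\Gamma_t}$, for $t\in\mathcal I_j$ and every $v$,

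$$|\langle F^t,v\rangle|\le\sqrt{2\delta_t}\,\|v\|_{\Gamma_t+Q},\qquad\|d^t\|_{\Gamma_t+Q}^2\le6\delta_t,\qquad\|d^t\|^2\le4L\delta_t. \tag{3.11}$$

*Step 1: $H_t$ is nearly constant.* We have $H_t=\langle Qp^t,x^{t-1}\rangle+\langle c^{t-1},d^t\rangle$. By (3.10),

$$H_{t+1}-H_t=\langle Qp^t,d^t\rangle+\langle c^t-c^{t-1},d^t\rangle-\langle c^t,F^t\rangle.$$

Since $p^t$ and $p^{t+1}$ have unit $Q$-norm, $\langle Qp^t,c^t\rangle=-\frac12\|c^t\|_Q^2$. So (3.4) and (3.5) give $\|c^t\|_{\Gamma_t+Q}^2\le C\varepsilon/L$. By (3.4) and (3.11), the last two terms are at most $C\sqrt{\varepsilon\delta_t/L}$ in absolute value.

By (3.6), the same bound holds for the first term when $t\ge T_j+w$. The first $w$ values of that term have total absolute value at most $C\sqrt{w\lambda LD}$, by (3.3) and (3.11). This is at most $C\sqrt{\varepsilon D}$ by (3.2). Summing with the Cauchy–Schwarz inequality gives the first of the bounds

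$$|H_t-H_{T_j}|\le C\sqrt{\varepsilon D},\qquad|H_t-h_t|\le C\sqrt\varepsilon\,\|d^t\|\qquad(T_j\le t\le T_{j+1}). \tag{3.12}$$

The second follows from (3.3), (3.4) and $\lambda\le\varepsilon$.

As $h_t^2+\|d^t\|^2\le2E_t$, the second bound implies $H_t^2\le2(1+C\varepsilon)E_t$. At $t=T_{j+1}$ this is the left inequality in (3.8). The first bound then implies

$$|H_t^2-H_{T_j}^2|\le C\sqrt{\varepsilon\mathcal ED}\le D+C\varepsilon\mathcal E,$$

which gives the right inequality in (3.8). The two bounds together give

$$|h_t^2-H_{T_j}^2|\le C\sqrt{\varepsilon\mathcal E}\,\big(\sqrt D+\|d^t\|\big). \tag{3.13}$$

This proves (3.9), because $D\le\mathcal E$ and $\|d^t\|^2\le2\mathcal E$.

*Step 2: the remaining energy is dissipated.* For $l\ge j+2$, the eigenvector $Ue_l$ of $Q$ is supported on processors that do not restart up to time $T_{j+1}$. Until then it is also an eigenvector of $B_t$. Since $x^0\perp Ue_l$, induction gives $x^t\perp Ue_l$ for $t\le T_{j+1}$. On the orthogonal complement of these eigenvectors, $Q\succeq\frac14\lambda I$.

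For $t\in\mathcal I_j$, the vector $v^t:=x^t-h_tp^t$ lies in that complement and is $Q$-orthogonal to $p^t$. Hence

$$2E_t=h_t^2+\|v^t\|_Q^2+\|d^t\|^2,\qquad\|v^t\|\le CL\sqrt{\varepsilon\mathcal E}. \tag{3.14}$$

Next,

$$v^{t+1}-v^t=d^{t+1}-(h_{t+1}-h_t)p^{t+1}-h_tc^t,\qquad h_{t+1}-h_t=\langle Qp^{t+1},d^{t+1}\rangle+\langle c^t,Qx^t\rangle.$$

So (3.3) and (3.4) give $\|v^{t+1}-v^t\|\le C(\|d^{t+1}\|+\sqrt{\varepsilon\mathcal E})$.

By (3.11), $\sum_{\mathcal I_j}\|d^t\|^2\le4LD$. Choose $t_1$ in the second quarter of $\mathcal I_j$ and $t_2$ in the last quarter at which $\|d^t\|^2\le16D$. Use $\|v^t\|_Q^2=\langle v^t,Qx^t\rangle$, insert (3.10) and sum by parts. With all sums over $t_1\le t<t_2$,

$$\sum\|v^t\|_Q^2=\langle v^{t_1},d^{t_1}\rangle-\langle v^{t_2},d^{t_2}\rangle+\sum\langle v^{t+1}-v^t,d^{t+1}\rangle-\sum\langle v^t,F^t\rangle.$$

In this range $t\ge L/4$, so (3.5) and (3.14) give $\|v^t\|_{\Gamma_t+Q}^2\le CL\varepsilon\mathcal E$. Each of the four terms on the right is therefore at most $CL(D+\sqrt{\varepsilon\mathcal ED})$ in absolute value.

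Since $t_2-t_1\ge L/4$, some $t\in\mathcal I_j$ satisfies

$$\|v^t\|_Q^2+\|d^t\|^2\le C(D+\varepsilon\mathcal E).$$

For this $t$ we have $G_j\le D+(E_t-\frac12h_t^2)+\frac12|h_t^2-H_{T_j}^2|$. Now (3.13) and (3.14) give (3.7). ∎

**Theorem 3.3.** *Assume (3.1). There is an absolute constant $C_2$, and there is $L_0$ depending only on $(K_\ell)$, with the following property. For every $T\ge2$ there are a positive definite system of order at most $16(T+L_0)$, an initial point $x^0\ne x^*$ and admissible restart times such that Alg. 1, with $J$ given by (1.2), satisfies*

$$f(x^t)-f^*\ge\frac{e^{-C_2\Lambda(t)}}{4L_0^2}\,\|x^0-x^*\|_J^2,\qquad2\le t\le T.$$

*Proof.* We first treat the system of Section 3.1, with $J=I$. Let $\sigma=1/(4C_1)$, and take $L_0$ so large that $\varepsilon_0\le\sigma^3/3$. Put $\rho_j=\max\{G_j,0\}/\mathcal E_j$. Since $H_0=h_0=1$ and $\mathcal E_0=\frac12$, we have $\rho_0=0$.

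The two sides of (3.8) give the first inequality below. Inserting (3.7) into (3.8) gives the second:

$$\frac{D_j}{\mathcal E_j}\le2\rho_j+\frac{\varepsilon_j}\sigma,\qquad G_{j+1}\le(1-2\sigma)G_j+\frac{\varepsilon_j\mathcal E_j}{2\sigma}.$$

Suppose that $\mathcal E_j>0$ and $\rho_j\le\varepsilon_0/\sigma^2$. Then $D_j\le\sigma\mathcal E_j$, so $\mathcal E_{j+1}\ge(1-\sigma)\mathcal E_j>0$ and

$$\rho_{j+1}\le(1-\sigma)\rho_j+\varepsilon_j/\sigma\le\varepsilon_0/\sigma^2.$$

By induction these bounds hold for all $j\le q$. Summing the recursion gives $\sum_{l\le j}\rho_l\le\sigma^{-2}\sum_{l\le j}\varepsilon_l$. Since $1-z\ge e^{-2z}$ on $[0,\frac14]$,

$$\mathcal E_j\ge\tfrac12\exp\Big(-6\sigma^{-2}\sum_{l\le j}\varepsilon_l\Big).$$

Let $t\in\mathcal I_j$ with $t\ge2$. Both $\rho_j$ and $C_1\sqrt{\varepsilon_j}$ are at most $\frac14$, so (3.9) gives $f(x^t)\ge\frac12h_t^2\ge\frac12\mathcal E_j$.

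For $l\le j$, put $l'=\lfloor l/2\rfloor+1$. Then $g_l-1\ge2^{l'}$, $\ln L_l\ge l'$ and $l'\le\log_2t$. Hence $\varepsilon_l\le(l'N(2^{l'}))^{-1/2}$ and $\sum_{l\le j}\varepsilon_l\le2\Lambda(t)$. As $\|x^0\|^2=1/\lambda_0\le L_0^2$, the claimed inequality holds with $C_2=12\sigma^{-2}$.

It remains to make the choice (1.2) equal to the identity. Write $Q=\frac18I-U(\frac18I-A)U^T$. In the second term, entries between groups $j$ and $l$ vanish unless $|j-l|\le1$, and they are at most $1/(16\sqrt{L_jL_l})$ in absolute value. Group $l$ has at most $4L_l$ rows. Every absolute row sum of $Q$ is therefore at most

$$\tfrac18+\tfrac14\big(1+\sqrt2+1/\sqrt2\big)<1.$$

Let $\Delta$ be diagonal with $\Delta_{kk}=\frac12(1-\sum_l|Q_{kl}|)$, and set

$$\widetilde Q=\begin{pmatrix}Q+\Delta&-\Delta\\-\Delta&Q+\Delta\end{pmatrix}\succ0.$$

All its absolute row sums equal $1$, so (1.2) gives $J=I$. Start from $(x^0,x^0)$ and use the same restart times in both halves. The iterates are then $(x^t,x^t)$, and both sides of the inequality are doubled. The order of $\widetilde Q$ is at most $8\sum_{j\le q}L_j\le16(T+L_0)$. ∎

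Theorems 2.4 and 3.3 give the last column of the table.

**Remark 3.4.** In this example $\|x^t\|\ge|h_t|/\|Qp^t\|\ge L_j\sqrt{\varepsilon_j\mathcal E_j}$ for $t\in\mathcal I_j$. For each rule in the table, the iterates thus move away from the solution to a distance $t^{1-o(1)}$, although $E_t$ never increases. The condition number grows with the horizon $T$, which is why there is no conflict with Theorem 2.6.

## 4. A momentum cap for safe local restarting

The example exploits the contrast between processors that have just restarted and processors with almost no friction. We remove it by raising the least friction allowed. Given an integer $r$, replace line 3 of Algorithm 1 by

$$y_i^{t+1}=x_i^t+\min\{\beta_{\tau_i},\bar\beta_t\}(x_i^t-x_i^{t-1}),\qquad\bar\beta_t:=\frac{\max\{t-r,0\}}{t+1}. \tag{4.1}$$

The sequence $\bar\beta_t$ is a heavily damped Nesterov sequence of the kind studied in [5, 18]. It depends only on the iteration number, so it needs no communication. By Lemma 2.2(a), it does not affect a processor with $\tau_i+1\le(t+1)/(r+1)$.

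**Theorem 4.1.** *Let $T\ge3$ and $r\ge48\,m(T)\sqrt{\ln T}$. For every consistent SPSD system and arbitrary restart tests, Algorithm 1 with (4.1) satisfies*

$$f(x^t)-f^*\le\frac{6r\,\|x^0-x^*\|_J^2}{t^2},\qquad1\le t\le T.$$

*For doubling periods one can take $r=O((\log T)^{5/2})$.*

*Proof.* Let $R_0=\|x^0\|$ and $m=m(T)$. Here $B_t$ denotes the capped momentum matrix, while $\Gamma_t=\operatorname{diag}(\gamma_{\tau_i(t)}I)$ as before.

For $t\le r$ we have $B_t=0$. Then (2.3) with $x=x^t$ shows that $f$ decreases, and summing (2.3) with $x=0$ gives

$$f(x^t)\le R_0^2/(2t),\qquad\|x^t\|\le R_0\qquad(1\le t\le r).$$

This settles $t\le r$, so assume $T>r$. Since $B_r=0$, we may redefine $x^{r-1}:=x^r$ without changing the later iterates.

For $t\ge r$, put $\omega_t=t(t+1)/2$ and $\Gamma_t'=\bar\beta_tI-B_t$. Then

$$0\preceq\Gamma_t'\preceq\Gamma_t,\qquad I-B_t=\frac{r+1}{t+1}I+\Gamma_t'.$$

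Define

$$V_t=\omega_tf(x^t)+\tfrac12\omega_{t-1}\|d^t\|^2+\tfrac r2\|x^t\|^2+(t-r)\psi_t.$$

Add $\omega_t$ times (2.4) to $t+1$ times (2.5) with $\beta=\bar\beta_t$. The result is

$$V_{t+1}\le V_t+\Big(\frac{3t}2+1-\frac{t(r+1)}4\Big)\|d^t\|^2-\frac{\omega_t}2\|d^t\|_{\Gamma_t'}^2-(t+1)\langle x^t,\Gamma_t'd^t\rangle.$$

The last two terms sum to at most $\frac{t+1}t\|x^t\|_{\Gamma_t'}^2$. Since $r\ge16$,

$$V_{t+1}+\frac{rt}8\|d^t\|^2\le V_t+2\|x^t\|_{\Gamma_t}^2. \tag{4.2}$$

From $\psi_t=\langle x^t,d^t\rangle-\frac12\|d^t\|^2$ and $t\|x^t\|\|d^t\|\le2\|x^t\|^2+\frac{t^2}8\|d^t\|^2$ we also get

$$V_t\ge\omega_tf(x^t)+\tfrac r4\|x^t\|^2.$$

Moreover, $V_r\le rR_0^2$.

Let $M$ be the maximum of $V_t+\frac r8\sum_{s=r}^{t-1}s\|d^s\|^2$ over $r\le t\le T$. Then $\|x^t\|^2\le4M/r$ in this range. By the Cauchy–Schwarz inequality, $\sum_{t=r}^{T-1}\|d^t\|\le\sqrt{8M\ln T/r}$. Summing (4.2) and applying Lemma 2.2(b), we obtain

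$$M\le rR_0^2+2m\Big(R_0^2+\frac{12M\sqrt{\ln T}}r\Big)\le(r+2m)R_0^2+\frac M2.$$

Hence $M\le3rR_0^2$, and $f(x^t)\le M/\omega_t\le6rR_0^2/t^2$. ∎

## 5. Conclusions

The convergence proof of the restarted accelerated Jacobi-type method does not depend on which test triggers a restart, but it does depend on all processors restarting together. Without that agreement, the worst-case error relative to the initial distance is $e^{-\Theta(\Lambda(t))}$, up to constant factors. This is $\exp(-\Theta(\sqrt{\log t}))$ for one restart per processor and $(\log t)^{-\Theta(1)}$ for doubling prohibition periods. Bounds involving the conditioning lose only logarithmic factors. A cap on the momentum recovers the $t^{-2}$ rate up to logarithms, for singular systems as well, without any global reduction.

The results are asymptotic. We have not optimized the constants, the starting scale $L_0$ is very large, and we report no numerical experiments. We do not claim that the logarithmic factors in Corollary 2.5 and Theorems 2.6 and 4.1 are optimal. Our upper bounds apply to the local gradient test $\langle(Qy^t-b)_i,x_i^t-x_i^{t-1}\rangle\ge0$, but whether that particular test attains the lower bound remains open.
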